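# An Elementary Proof of a Large-Signal Synchronization Criterion for the Second-Order Model of PLL-based VSCs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A voltage source converter (VSC) that follows the grid through a phase-locked loop (PLL) may lose synchronism after a fault. For a second-order model with parameters $|m|<1$, $\gamma>0$, $|\gamma h|<1$ and $h<\gamma\sqrt{1-m^2}$, Zhang, Zhang and Cai gave a Lyapunov criterion for resynchronization from angles between two adjacent saddle points. This letter proves that criterion by one-variable calculus. Correcting the signs of two nonlinear terms makes the model dissipative on the whole plane, which confines the trajectory in one step. A bound on the motion of the angle by the dissipated energy then gives convergence. No level-set geometry, linearization or invariance principle is used, and all operating modes are treated together. The proof needs only $\gamma h<1$ in place of $|\gamma h|<1$. It includes the critical level, with one necessary correction: when $h=0$, the initial state must not itself be a saddle point.**

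***Index Terms*—grid-synchronization stability, Liénard system, Lyapunov method, PLL, region of attraction.**

## I. INTRODUCTION

After a deep voltage sag, the PLL of a grid-tied VSC may fail to lock onto the grid again. Assessing this grid-synchronization stability (GSS) amounts to estimating the region of attraction (ROA) of the operating point. The difficulty is that the damping of the PLL changes sign with the phase angle.

Several studies have applied direct methods to this problem. An energy function modeled on the synchronous generator is used in [1], and a region of positive damping is used in [2]. Zhang, Zhang and Cai [3] constructed a Lyapunov function (LF) that accounts for the indefinite damping, together with an explicit critical value. Their argument locates a dissipative region in two cases, finds a tangent level set, compares it with the saddle points (SPs), and invokes LaSalle's invariance principle [4]. The last two steps are only indicated there. Later, the converter model was written as a Liénard system in [5], and an energy function for general PI loops was proposed in [6], where a path-dependent term is approximated in the PLL case. In Liénard coordinates, the LF of [3] is the classical energy, so the closest earlier argument is the standard treatment of Liénard's equation by the invariance principle [4].

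This letter gives a complete proof of the criterion of [3] that uses less machinery than either argument. It consists of one trigonometric identity and two inequalities. The first inequality comes from altering the vector field where the trajectory will turn out never to go, a familiar device for differential equations. The second adapts the idea behind Tao's alternative to Barbălat's lemma [7], and is related to the arc-length tests of [8]. The LF, the criterion and the Liénard form are all known. The contribution is the proof, which uses no result from these references, and the exact treatment of the critical level.

## II. SYSTEM MODEL AND EQUILIBRIA

### A. The Dimensionless GSS Model

The model of [3] is

$$\dot\delta=\gamma(m-\sin\delta)+x,\qquad \dot x=(m-\sin\delta)+hx, \tag{1}$$

where $\delta$ is the PLL angle relative to the grid, $x$ is the scaled integrator state, and a dot denotes the derivative in the scaled time $\tau$. The cases $h>0$, $h=0$ and $h<0$ describe inverter, STATCOM and rectifier operation. It is assumed throughout that

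$$|m|<1,\qquad \gamma>0,\qquad \varepsilon:=1-\gamma h>0,\qquad h<\gamma\sqrt{1-m^2}. \tag{2}$$

### B. Equilibrium Points and Liénard Coordinates

The equilibria of (1) are given by $\sin\delta=m$ and $x=0$. The operating point is $(\delta_s,0)$ with $\delta_s=\arcsin m$, and the adjacent equilibria are the SPs $(\pm\pi-\delta_s,0)$. The initial angle is taken between them, that is, in

$$|\delta+\delta_s|\le\pi. \tag{3}$$

This is condition (15) of [3] for either sign of $m$. Put

$$\theta=\delta-\delta_s,\qquad y=x-h\theta,$$

$$f(\theta)=\sin(\delta_s+\theta)-m,\qquad F(\theta)=\gamma f(\theta)-h\theta.$$

Then $\theta f(\theta)\ge0$ on the interval (3), and (1) becomes (see the Appendix)

$$\dot\theta=y-F(\theta),\qquad \dot y=-\varepsilon f(\theta). \tag{4}$$

## III. LYAPUNOV FUNCTION AND PROOF OF THE CRITERION

In these coordinates, the LF of [3] reads

$$V=\tfrac12y^2+G(\theta),\qquad G(\theta)=\varepsilon\int_0^\theta f(u)\,du. \tag{5}$$

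Its critical value is $V_{\rm cr}=G(\theta_c)$, where $\theta_c$ is a nonzero root of least modulus of

$$k(\theta)=\gamma f(\theta)-\max\{h,0\}\,\theta. \tag{6}$$

The Appendix matches these definitions with those of [3]. The substitution $(\delta,x,m)\mapsto(-\delta,-x,-m)$ preserves (1)–(3), $V$ and $V_{\rm cr}$, so assume $m\ge0$.

### A. Signs of the Nonlinear Terms

By (2), $k'(0)>0$. Since $k(0)=0$ and $k(\pi-2\delta_s)\le0$, there is a first positive root $r\le\pi-2\delta_s$. The addition formula gives

$$f(\theta)+f(-\theta)=-2m(1-\cos\theta)\le0. \tag{7}$$

Hence $k(-\theta)\le-k(\theta)<0$ for $0<\theta<r$, and one may take $\theta_c=r$. (If $-r$ is also a root, then (7) forces $m=0$, so $G$ is even and the choice does not matter.) Both $\gamma\theta f$ and $\theta F$ are at least $\theta k$, so

$$\theta f(\theta)>0\quad\text{and}\quad\theta F(\theta)>0\qquad\text{for }0<|\theta|<r. \tag{8}$$

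Integrating (7) over $[0,r]$ also gives

$$G(-r)\ge G(r)=V_{\rm cr}. \tag{9}$$

### B. Confinement by Sign Correction

Fix an initial state that satisfies (3) and has LF value $V(0)\le V_{\rm cr}$. Impose the signs in (8) everywhere by setting

$$\tilde f=\operatorname{sgn}(\theta)\,|f|,\qquad \tilde F=\operatorname{sgn}(\theta)\,|F|,$$

and solve, from the same initial state,

$$\dot\theta=y-\tilde F(\theta),\qquad \dot y=-\varepsilon\tilde f(\theta). \tag{10}$$

The functions $f$ and $F$ are globally Lipschitz and vanish at $0$, so $\tilde f$ and $\tilde F$ are globally Lipschitz too. Thus (4) and (10) have unique solutions for all time.

Define $\tilde G$ and $\tilde V$ by (5) with $\tilde f$ in place of $f$. They agree with $G$ and $V$ on the interval (3), which contains the angles with $|\theta|\le r$. Along (10), at every point of the plane,

$$\frac{d\tilde V}{d\tau}=-\varepsilon y\tilde f+\varepsilon\tilde f\,(y-\tilde F)=-\varepsilon|fF|\le0. \tag{11}$$

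Together with (9), this gives for all $\tau\ge0$

$$\tilde G(\theta(\tau))\le\tilde V(\tau)\le V(0)\le V_{\rm cr}\le\tilde G(\pm r). \tag{12}$$

Since the zeros of $f$ are isolated, $\tilde G$ increases strictly as $\theta$ moves away from $0$ in either direction. Therefore (12) implies $|\theta(\tau)|\le r$.

On this closed strip, (10) coincides with (4), by (8) and continuity. The solution of (10) is therefore the true trajectory. Along it, $0\le V\le V_{\rm cr}$ and $\dot V=-\varepsilon fF\le0$.

### C. Convergence from the Dissipated Energy

Since $|\theta|\le r$ and $y^2\le2V_{\rm cr}$, there is a constant $M$ with $|\dot\theta|\le M$. By (8), the function

$$\Phi(\theta)=\varepsilon\int_0^\theta f(u)F(u)\,du$$

is strictly increasing on $[-r,r]$. Along the trajectory, $d\Phi(\theta)/d\tau=-\dot V\dot\theta$. Hence, for $\tau_2\ge\tau_1\ge0$,

$$\big|\Phi(\theta(\tau_2))-\Phi(\theta(\tau_1))\big|\le M\big[V(\tau_1)-V(\tau_2)\big]. \tag{13}$$

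In words, the angle cannot move without spending energy.

Being nonnegative and nonincreasing, $V$ has a limit $V_\infty$. By (13) and Cauchy's criterion, $\Phi(\theta)$ converges, so $\theta$ tends to some $\theta_\infty\in[-r,r]$. Then $y^2=2(V-G(\theta))$ converges, and so does $y$, because it is continuous. Both derivatives in (4) now have limits, which must be zero because the state is bounded. Thus

$$f(\theta_\infty)=0,\qquad y_\infty=F(\theta_\infty)=-h\theta_\infty. \tag{14}$$

It remains only to identify this limit.

**Theorem:** *Assume (2). The equilibrium $(\delta_s,0)$ of (1) is Lyapunov stable. Every solution whose initial state satisfies*

$$|\delta(0)+\delta_s|\le\pi,\qquad V(0)\le V_{\rm cr} \tag{15}$$

*converges to $(\delta_s,0)$, unless $h=0$ and the initial state is one of the SPs $(\pm\pi-\delta_s,0)$.*

*Proof:* By (8) and (14), either $\theta_\infty=0$ or $|\theta_\infty|=r$. In the first case $y_\infty=0$, so $(\delta,x)\to(\delta_s,0)$. In the second case, (9) and (14) give

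$$V_{\rm cr}\ge V(0)\ge V_\infty\ge\tfrac12h^2r^2+V_{\rm cr}.$$

Hence $h=0$ and $V$ is constant. By (13), $\theta\equiv\theta_\infty$, and then $x=y=F(\theta_\infty)=0$ by (4). The initial state is thus an equilibrium in (3) other than the operating point, that is, one of the two SPs.

For stability, let $0<\rho\le r$. Every initial state near enough to the operating point satisfies (3) and $V(0)<\min\{\rho^2/2,\,G(\rho),\,G(-\rho)\}\le V_{\rm cr}$. By Section III-B, $|\theta|<\rho$ and $|y|<\rho$ then hold for all $\tau\ge0$. ∎

The exception cannot be removed. For $h=0$, the SP $(\delta_s+\theta_c,0)$ satisfies (15) with $V(0)=V_{\rm cr}$ and never moves. When also $m=0$, the same is true of the other SP. The statement printed in [3] includes these points and fails at them. Every other case of that statement is contained in the theorem, which also drops the restriction $\gamma h>-1$.

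## IV. COMPARISON AND A NUMERICAL EXAMPLE

### A. Comparison of the Proofs

Table I shows how each task is handled. The standard Liénard argument treats a component of an open sublevel set. To obtain the full criterion from it, one still needs (8) and (9). One must also identify that component within (3) and treat the critical level, where the level curve touches the edge of the dissipative region. Its convergence step rests on the theory of limit sets and on continuous dependence on initial data.

In the present proof, (12) both locates the initial state and confines the trajectory, with the critical level included. Inequality (13) gives convergence and also settles the case of equality. The only fact used from the theory of differential equations is existence and uniqueness for a globally Lipschitz field.

**TABLE I. STEPS OF THE THREE ARGUMENTS**

| Task | Argument of [3] | Standard Liénard argument | This letter |
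|---|---|---|---|
| Obtaining the LF | Undetermined coefficients, Hessian test | Energy (5) | Energy (5) |
| Confinement | Tangent level set in two cases, comparison with SPs | Sublevel component, first exit time | Inequality (12) |
| Convergence | Invariance principle | Invariance principle | Inequality (13) |
| Level $V=V_{\rm cr}$ | Not examined separately | Additional argument | Same two inequalities |

### B. The Test Case Revisited

The following values are illustrative and play no part in the proof. The test case of [3] has $m=0.5$, $\gamma=1.414$ and $h=0.0225$. The first positive root of (6) is $r\approx2.056$, which gives $V_{\rm cr}\approx0.662$, in agreement with the value $0.6624$ reported there. The margin in (9) is

$$G(-r)-G(r)=2\varepsilon m(r-\sin r)\approx1.13.$$

If $h$ is changed to $0$, then $r=2\pi/3$ and $V_{\rm cr}=\sqrt3-\pi/3$. Every state satisfying (15) then converges to $(\pi/6,0)$, except for the single point $(5\pi/6,0)$.

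## V. CONCLUSION

For the model (1) under (2), the GSS criterion of [3] follows from one trigonometric identity and two inequalities. The sign correction removes the indefinite damping without changing any trajectory covered by the criterion, and the dissipated energy then forces the angle to settle. The argument is the same for inverter, STATCOM and rectifier operation. It shows that the whole closed set (15) lies in the ROA, apart from the one or two SPs that it contains when $h=0$.

## APPENDIX

In terms of $f$, the model (1) is $\dot\theta=-\gamma f+x$ and $\dot x=-f+hx$. With $x=y+h\theta$,

$$\dot\theta=y-(\gamma f-h\theta),\qquad \dot y=(-f+hx)-h(-\gamma f+x)=-\varepsilon f, \tag{A1}$$

which is (4). The sign of $f$ on (3) follows from $f=2\sin\frac{\theta}{2}\cos\frac{\delta+\delta_s}{2}$, since $|\theta|<2\pi$ there.

Evaluating the integral in (5) gives

$$V=\varepsilon(m\delta_s+\cos\delta_s)+\tfrac12[x-h(\delta-\delta_s)]^2-\varepsilon(m\delta+\cos\delta), \tag{A2}$$

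which is equation (9) of [3]. In the notation of that paper, $k=-g_2$ for $h>0$ and $k=-g_1$ for $h\le0$. Hence $\delta_s+\theta_c$ is its $\delta_{\rm cr,c}$ or $\delta_{\rm u,c}$, respectively, and $G(\theta_c)$ is the critical value in its equation (14).
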